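# A Sharp Square-Root Theorem for Integer-Occupied Slices of an Ellipsoid–Slab in an Optimal Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an ellipsoid in $\mathbb R^n$, cut by a slab, contain at most $N$ points of an affine lattice, where $3n\le N\le2^n$. Choose the integer functional whose levels cover these points most economically. In the worst case the number of occupied levels has order $\sqrt{n\log(N/n)}$. The corresponding count for levels meeting the real body has order $n$, whatever $N$ is. Both orders are attained simultaneously by rational ellipsoids with no interior lattice point. In particular, there are Delaunay polytopes whose vertices cannot be covered by fewer than $cn$ parallel hyperplanes. This confirms, with the optimal order, the expectation of Dutour Sikirić and Rybnikov that Delaunay polytopes have unbounded lattice width. The attaining ellipsoids pass through a union of orthogonal cubes and through planted points of a random superlattice.

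## 1. Introduction

The arithmetic width of a convex body is the least number of values that a nonzero integer functional takes on its lattice points [8]. For the vertices of a polytope, the same count is the layer number of Deza and Onn [9]. Flatness theorems control a larger quantity, the number of lattice hyperplanes that meet the real body. For ellipsoids without interior lattice points, its extremal order is the dimension [1].

Liu compared the two counts for a disk–slab, along the direction selected by basis reduction after Babai rounding fails. In the plane, five levels can meet the body but only four can be occupied [13]. In dimension $n\ge3$ the difference disappears, and both extremal counts equal $\lceil\sqrt{8(2^n-1)}\rceil$ [14]. These results concern a prescribed direction, which can be exponentially worse than the best one. They suggest a question about the bodies themselves: how much is saved by counting only occupied levels when the direction is optimal?

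The answer is governed by the number $N$ of feasible lattice points. Write $L_Z^*(n,N)$ and $L_R^*(n,N)$ for the worst-case integer and real counts. The main result is
$$L_Z^*(n,N)\asymp\sqrt{n\log(N/n)},\qquad L_R^*(n,N)\asymp n\qquad(3n\le N\le2^n).$$
The saving is thus a factor of order $\sqrt n$ when $N=O(n)$, and it is bounded only when $N$ is exponential. The extremal bodies have all their lattice points on the boundary, so the theorem also determines the extremal layer number and lattice width of Delaunay polytopes.

The upper bound comes from an entropy estimate for a Gaussian vector of the dual lattice. The construction is the main part of the paper. It starts from orthogonal cubes, whose vertices occupy many levels except in a small set of directions. Random generators supply further points for those directions, and a perturbation of the quadratic form puts all the points on one ellipsoid. A Fourier argument shows that no other lattice point enters the ellipsoid. A subset-sum count shows that no exceptional direction survives.

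## 2. Setting and notation

Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice with dual $\Lambda^*$, and let $\mathcal L=x_0+\Lambda$. An *instance* consists of $\mathcal L$ and a body $\mathcal C$, with nonempty interior, that is the intersection of a closed ellipsoid and a closed slab. The slab may contain the ellipsoid. For $0\ne w\in\Lambda^*$ put
$$J_Z(w)=\langle w,\mathcal C\cap\mathcal L\rangle,\qquad J_R(w)=\langle w,\mathcal C\rangle\cap\langle w,\mathcal L\rangle .$$
The sizes of these sets do not change when $w$ is rescaled. If $w$ is primitive, then $\langle w,\mathcal L\rangle$ is a coset of $\mathbb Z$.

**Definition 2.1.** Set $L_Z=\min_w|J_Z(w)|$ and $L_R=\min_w|J_R(w)|$. Let $L_Z^*(n,N)$ and $L_R^*(n,N)$ be their suprema over all $n$-dimensional instances with $|\mathcal C\cap\mathcal L|\le N$.

Allowing real functionals does not decrease $L_Z$. Indeed, coincidences between values are rational linear equations in $w$, so a nonzero real solution yields one in $\Lambda^*$.

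Write $|x|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\mu(\Lambda)$ for the covering radius. Logarithms are natural, $e(y)=e^{2\pi iy}$, and $c,C$ denote positive absolute constants.

We use Liu's rounding [13, Section 2; 14, Lemma 2.1]. Make the ellipsoid $\mathbb B$ and the slab $|x_1-m|\le h$, with $m\ge0$ and $m+h\le1$. Put $X=(x_1-m)/h$ and $Y=2(x_2,\dots,x_n)/\sqrt{1-m^2}$. The body becomes
$$|X|\le1,\qquad |Y|^2\le4(1-\lambda X)(1+\rho X),$$
where $\lambda=h/(1-m)$ and $\rho=h/(1+m)$ lie in $(0,1]$. The last right-hand side is between $1-X^2$ and $8$. Since both counts are affine invariants, we may assume for the upper bounds that
$$\mathbb B\subseteq\mathcal C\subseteq3\mathbb B.\tag{1}$$

## 3. From few lattice points to few levels

For $\sigma>0$ define
$$g(\sigma)=\log\sum_{w\in\Lambda^*}e^{-2\pi^2\sigma^2|w|^2}.$$
Let $\gamma_\sigma$ be the centred Gaussian measure with covariance $\sigma^2\mathrm{Id}$, and let $\nu$ be the Haar probability measure on $\mathbb R^n/\Lambda$. By Poisson summation, every $\Lambda$-periodic Borel set $Z$ satisfies
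$$\gamma_\sigma(Z)\le e^{g(\sigma)}\nu(Z).\tag{2}$$
Put $\Lambda_r=\Lambda+r\mathbb B$.

**Lemma 3.1 (Growth of neighbourhoods).** *If $\nu(\Lambda_r)\ge e^{-a}$ and $r'=r+\sigma(\sqrt{2a}+3)$, then $\nu(\Lambda_{r'})\ge\frac9{10}e^{-g(\sigma)}$.*

*Proof.* By averaging, some translate $Z$ of $\Lambda_r$ has $\gamma_\sigma(Z)\ge e^{-a}$. The function $f=\operatorname{dist}(\cdot,Z)$ is $1$-Lipschitz. By Gaussian concentration [4, Theorem 5.6], it deviates from its mean by at least $u\sigma$, in either given direction, with probability at most $e^{-u^2/2}$. The lower tail gives $\mathbb Ef\le\sigma\sqrt{2a}$. The upper tail with $u=3$ shows that a translate of $\Lambda_{r'}$ has Gaussian measure at least $9/10$. Now apply (2). ∎

**Lemma 3.2 (Entropy bound).** *Let $x_1,\dots,x_N\in\mathbb B$ and $W>0$. Suppose that $\max_i|\langle w,x_i\rangle|\ge W$ for every nonzero $w\in\Lambda^*$. Then*
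$$g(\tau/W)\le6Ne^{-2\tau^2}\qquad(\tau\ge1).$$

*Proof.* Put $\sigma=\tau/W$, and choose $w\in\Lambda^*$ with probability proportional to $e^{-2\pi^2\sigma^2|w|^2}$. Every atom is at most $e^{-g(\sigma)}$, so the Shannon entropy of $w$ is at least $g(\sigma)$.

By Poisson summation, a Gaussian sum over a translate of $\Lambda^*$ is largest for the zero translate. Completing the square therefore gives $\mathbb Ee^{\langle w,y\rangle}\le e^{|y|^2/(8\pi^2\sigma^2)}$, and hence
$$\mathbb P(|\langle w,x_i\rangle|\ge u)\le2e^{-2\pi^2\sigma^2u^2}.$$
Let $R_i=\lfloor\langle w,x_i\rangle/W+1/2\rfloor$. By hypothesis, $(R_1,\dots,R_N)$ determines $w$. For $j\ne0$, the probability $p_j=\mathbb P(R_i=j)$ is at most $2e^{-4\tau^2j^2}$. Since $-p\log p\le\min\{\sqrt p,1-p\}$, the entropy of $R_i$ is at most
$$2\sum_{j\ne0}\sqrt{p_j}\le6e^{-2\tau^2}.$$
Subadditivity of entropy finishes the proof. ∎

**Proposition 3.3 (Flatness of a finite set).** *For any $x_1,\dots,x_N\in\mathbb B$ there is a nonzero $w\in\Lambda^*$ with*
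$$\max_i|\langle w,x_i\rangle|\le\frac{C\sqrt{n\log(2+N/n)}}{\mu(\Lambda)}.$$

*Proof.* Let $W$ satisfy the hypothesis of Lemma 3.2. Put $\tau_0=\sqrt{\log(3+6N/n)}$ and $\sigma_j=(\tau_0+j)/W$. Then $g(\sigma_j)\le ne^{-4j}$ for all $j\ge0$. Let $J$ be the least index with $ne^{-4J}\le1/2$, and define
$$r_0=4\sigma_0\sqrt n,\qquad r_{j+1}=r_j+6\sigma_{j+1}\sqrt n\,e^{-2j}.$$
We claim that $\nu(\Lambda_{r_j})\ge\frac9{10}\exp(-ne^{-4j})$ for $j\le J$. For $j=0$, this follows from Markov's inequality and (2). For $j<J$, apply Lemma 3.1 with $\sigma=\sigma_{j+1}$ and $a=ne^{-4j}+1/8$. Here $\sqrt{2a}+3\le6\sqrt n\,e^{-2j}$ because $ne^{-4j}>1/2$, so the claim holds for $j+1$.

In particular $\nu(\Lambda_{r_J})>1/2$. The sets $\Lambda_{r_J}$ and $x-\Lambda_{r_J}$ therefore meet for every $x$, and
$$\mu(\Lambda)\le2r_J\le C\tau_0\sqrt n/W.$$
The hypothesis of Lemma 3.2 must fail for every larger $W$, which gives the required vector. ∎

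## 4. Cubes, random generators, and the quadratic form

Fix a sufficiently large absolute constant $t_0\ge10^8$. Call a pair of integers $(k,t)$ *admissible* if
$$n=tk+\ell,\qquad k\ge2,\qquad t\ge t_0,\qquad0\le\ell\le\sqrt n.$$
In Sections 4–6 the pair is admissible and $n$ is large in terms of $t_0$. The constants $C$ do not depend on $t_0$, and all $o(\cdot)$ estimates are uniform in the pair.

Divide the coordinates into $t$ blocks of size $k$, with $\ell$ coordinates left over. Let $\Gamma$ consist of the integer vectors whose coordinates have a common parity within each block and whose leftover coordinates are even. For $y\in\Gamma$, let $\chi(y)\in\mathbb Z/2\mathbb Z$ count the odd blocks. This is a homomorphism.

The shortest vectors with $\chi=1$ have entries $\pm1$ on one block and vanish elsewhere. They form a set $S_0$ of size $t2^k$, the vertices of $t$ orthogonal cubes. A coordinate functional takes at most three values on $S_0$, so refining the lattice alone cannot make $L_Z$ large. New points have to be placed on the ellipsoid.

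Set
$$h=\begin{cases}1,&k\le n^{1/3},\\2,&k>n^{1/3},\end{cases}\qquad\kappa=\frac kh,\qquad D=\lceil\sqrt n\,t^{1/3}\rceil\le n^{5/6}.$$
Choose a prime $q$ with
$$\tfrac12(\sqrt t/120)^{n/D}\le q\le(\sqrt t/120)^{n/D}.\tag{3}$$
Then $q\ge2^{n^{1/6}-1}$, which exceeds every fixed power of $n$. Let $P$ be an odd integer nearest to $q\sqrt{3\kappa/n}$, and put $\theta=P/q$. We have
$$\theta^2=\frac{3\kappa}n\bigl(1+O(1/n)\bigr),\qquad\frac1t\le\theta^2\le\frac4t,\qquad k\le n\theta^2.\tag{4}$$

Let $A$ be an $n\times D$ matrix with independent entries, uniform on the integers in $(-P/2,P/2)$. Denote its columns by $a_1,\dots,a_D$. Let $s\in\Gamma$ equal $1$ on the first three blocks and $0$ elsewhere, so that $\chi(s)=1$. The *generators* are
$$u_i=\frac{2a_i+s/h}q.$$
They are the columns of a matrix $U$ whose entries have modulus at most $\theta$. Writing $\Sigma m=\sum_im_i$, define
$$\mathcal L=\{y+Um:\ y\in\Gamma,\ m\in\mathbb Z^D,\ h\mid\Sigma m,\ \chi(y)+\Sigma m/h\text{ odd}\}.$$
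Replacing "odd" by "even" defines a group $\Lambda$ with $2\mathbb Z^n\subseteq\Lambda\subseteq(hq)^{-1}\mathbb Z^n$. Thus $\Lambda$ is a full-rank lattice, and $\mathcal L$ is a coset of it. The coset contains
$$S=S_0\cup S_1,\qquad S_1=\Bigl\{\pm\sum_{i\in I}u_i:\ |I|=h\Bigr\}.$$
If $h=1$, then $|S_1|\le2D\le n$. If $h=2$, then $|S_1|\le D^2\le2^k$. In both cases
$$|S|\le n(2^{k-1}+1).\tag{5}$$

**Lemma 4.1 (A common ellipsoid).** *With probability $1-o(1)$ there is a rational symmetric matrix $B$ such that the form $Q(x)=x^T(\mathrm{Id}+B)x$ satisfies*
$$Q(p)=k\quad(p\in S_0),\qquad Q(Um)=\kappa|m|^2\quad(m\in\mathbb R^D),$$
*and, for every $x\in\mathbb R^n$,*
$$0.99|x|^2\le Q(x)\le1.01|x|^2,\qquad\|Bx\|_\infty\le Ct^{-1/6}\frac{|x|}{\sqrt k}.\tag{6}$$
*In particular $Q=k$ on $S$.*

*Proof.* Split the coordinates into two sets of sizes $n_1,n_2\ge n/3$ without splitting a block. Put $V=U/\sqrt\kappa$. Let $V_j$ be $V$ with the rows outside the $j$th set replaced by zero, and let $G_j=V_j^TV_j$.

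We use a standard estimate [16, Theorem 4.6.1]. If $X$ is an $n'\times D$ matrix, $n'\ge D$, with independent centred entries of variance $1$ and modulus at most $2$, then $\|X^TX/n'-\mathrm{Id}\|\le C\sqrt{D/n'}$ with probability at least $1-2e^{-D}$.

By (4), the entries of $2A/(q\sqrt\kappa)$ have variance $(1+O(1/n))/n$. The shift by $s/h$ changes $V$ by at most $\sqrt{nD}/q$ in operator norm. Hence, with probability $1-o(1)$,
$$\|G_j-(n_j/n)\mathrm{Id}\|\le C\sqrt{D/n}\qquad(j=1,2).$$
On this event $\|G_j\|\le1$ and $\|G_j^{-1}\|\le4$, and $\Delta=\mathrm{Id}-G_1-G_2$ has norm at most $C\sqrt{D/n}$. Define
$$B=\tfrac12\bigl(V_1G_1^{-1}\Delta G_2^{-1}V_2^T+V_2G_2^{-1}\Delta G_1^{-1}V_1^T\bigr).$$
This matrix is rational and symmetric. Its quadratic form vanishes on vectors supported in one of the two coordinate sets, and hence on $S_0$. Since $V_j^TV=G_j$, we have $V^TBV=\Delta$, so $V^T(\mathrm{Id}+B)V=\mathrm{Id}$. This proves the two identities.

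Finally, $\|B\|\le C\sqrt{D/n}=o(1)$. Each row of $V$ has norm at most $\theta\sqrt{D/\kappa}\le2\sqrt{D/n}$, so $\|Bx\|_\infty\le C(D/n)|x|$. The inequality $(D/n)\sqrt k\le2t^{-1/6}$ completes (6). ∎

## 5. Exclusion of further lattice points

Every $x\in\mathcal L$ has a *reduced representation*
$$x=z+Um,\qquad z\in\Gamma+\mathbb Z\,\frac sh,\qquad m\in\mathbb Z^D,\quad\|m\|_\infty<\frac q2,\tag{7}$$
with one of the following properties.

1. $h\mid\Sigma m$, $z\in\Gamma$, and $\chi(z)+\Sigma m/h$ is odd.
2. $h=2$, $\Sigma m$ is odd, and $z\in s/2+\Gamma$. In this case $|z|^2\ge3k/4$.

To see this, write $x=y+U(m+qm')$ as in the definition of $\mathcal L$, and take
$$z=y+2Am'+(\Sigma m'/h)s.$$
Since $q$ is odd, $h$ divides $\Sigma m$ exactly when it divides $\Sigma m'$. In that case $\chi(z)\equiv\chi(y)+\Sigma m'/h$, which gives property 1. Otherwise $z$ has $3k$ coordinates in $\frac12+\mathbb Z$.

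**Lemma 5.1 (Small coefficients).** *Assume the conclusion of Lemma 4.1. If $x\in\mathcal L\setminus S$ has a reduced representation with $|m|\le480$, then $Q(x)>k$.*

*Proof.* For $|m|\le480$ we have $\|Um\|_\infty\le480^2\theta$ and $|Um|\le960\sqrt k$. By (4) and (6), a sufficiently large $t_0$ ensures that
$$\|(\mathrm{Id}+B)Um\|_\infty\le0.01,\qquad\|Bp\|_\infty\le0.01\quad(p\in S_0).$$

Suppose first that $m=0$. Then $x\in\Gamma$ has an odd block. Let $p\in S_0$ carry the signs of $x$ on that block. The vector $y=x-p$ is integral and nonzero, and $\langle p,y\rangle\ge0$. Consequently
$$Q(x)\ge k-0.02\|y\|_1+0.99|y|^2>k.$$

Now let $m\ne0$. Since $z\in\frac12\mathbb Z^n$, we have $\|z\|_1\le2|z|^2$, and so
$$Q(x)\ge\kappa|m|^2+0.9|z|^2.\tag{8}$$
If $z\notin\Gamma$, or if $\chi(z)=1$, then $|z|^2\ge3k/4$. The right side of (8) is then at least $k/2+0.675k>k$.

In the remaining case $\Sigma m\equiv h\pmod{2h}$. This forces $|m|^2\ge h$, with equality only when $m$ or $-m$ is a sum of $h$ distinct coordinate vectors. Thus (8) gives $Q(x)>k$ unless $z=0$ and $x\in S_1$. ∎

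For $b\in\mathbb Z^D$, let $|b|_q$ be the Euclidean norm of its representative modulo $q$ in $(-q/2,q/2)^D$. If $a$ is a row of $A$, put $\varphi(b)=\mathbb E\,e(\langle b,a\rangle/q)$. This number is real.

**Lemma 5.2 (Fourier decay).** *For every $b\in\mathbb Z^D$,*
$$\varphi(b)^2\le\bigl(1+\tfrac12\theta^2|b|_q^2\bigr)^{-1}.$$

*Proof.* The function $\varphi$ is a product of factors $f(y)=\sin(\pi Py)/(P\sin\pi y)$, where $y=b_i/q$ may be taken in $(-1/2,1/2)$. It suffices to prove $f(y)^2\le(1+P^2y^2/2)^{-1}$.

If $P|y|\ge3/5$, this follows from $|f(y)|\le1/(2P|y|)$. Otherwise, let $\alpha,\alpha'$ be two independent entries of $A$. Using $|\sin u|\ge|u|/2$ for $|u|\le3\pi/5$, we obtain
$$1-f(y)^2=2\,\mathbb E\sin^2\bigl(\pi(\alpha-\alpha')y\bigr)\ge\frac{\pi^2y^2(P^2-1)}{12}\ge\frac{P^2y^2}2.$$
This also implies the required bound. ∎

**Lemma 5.3 (Large coefficients).** *With probability $1-o(1)$, every vector $x$ of the form (7) with $|m|>480$ satisfies $|x|^2>2k$.*

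*Proof.* Call $m$ *generic* if $|jm|_q\ge n$ for all $1\le j\le n$.

*Generic coefficients.* Fix such an $m$, and fix one of the at most $2^{t+1}\le2^n$ classes of $z$ modulo $2\mathbb Z^n$. Modulo $1$, the numbers $x_i/2$ are independent random variables $Y_i$. Each is a deterministic shift of $\langle m,a\rangle/q$ for a row $a$ of $A$. Consider
$$\psi(y)=\sum_{j\in\mathbb Z}e^{-\pi(y+j)^2/\theta^2}=\theta\sum_{j\in\mathbb Z}e^{-\pi\theta^2j^2}e(jy).$$
Use Lemma 5.2 for $1\le|j|\le n$, together with $\sum_{j\ne0}e^{-\pi\theta^2j^2}\le1/\theta$ and $n\theta^2\ge2$. This gives
$$\mathbb E\psi(Y_i)\le\theta\Bigl(1+\frac{\sqrt2}{n\theta^2}+2\sum_{j>n}e^{-\pi j}\Bigr)\le3\theta.$$
If $|x|^2\le2k$ for some $z$ in the class, then $\sum_i\operatorname{dist}(Y_i,\mathbb Z)^2\le n\theta^2/2$ by (4). Hence $\prod_i\psi(Y_i)\ge e^{-\pi n/2}$. By Markov's inequality, this has probability at most $(15\theta)^n\le(30/\sqrt t)^n$. Summing over the classes and over $m$, and using (3), bounds the total probability by
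$$q^D\,2^n(30/\sqrt t)^n\le2^{-n}.$$

*Nongeneric coefficients.* Each $j\le n$ is invertible modulo $q$, so there are at most $n(2n+1)^D=e^{o(n)}$ nongeneric vectors $m$. Fix one with $|m|>480$, and put $J=\lfloor1/(120\theta)\rfloor\ge1/(240\theta)$.

There is a $j\in\{1,J\}$ with $\theta|jm|_q\ge2$. If $\theta|m|\ge2$, take $j=1$. Otherwise $J|m|\le2/\theta^2<q/2$, so $\theta|Jm|_q=\theta J|m|>2$. For this $j$, Lemma 5.2 gives $\varphi(jm)^2\le1/3$.

Choose at least $n/4$ disjoint pairs of coordinates, each pair lying within a block. For such a pair $\{i,i'\}$, every $z$ allowed in (7) has $z_i-z_{i'}\in2\mathbb Z$, and $s_i=s_{i'}$. Hence, simultaneously for all $z$,
$$\frac{x_i-x_{i'}}2\equiv\xi:=\frac{\langle m,a-a'\rangle}q\pmod1,$$
where $a,a'$ are the corresponding rows of $A$. Let $p$ be the probability that $\operatorname{dist}(\xi,\mathbb Z)\le10\theta$. On that event $\cos(2\pi j\xi)\ge\cos(\pi/6)>4/5$. Therefore
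$$\tfrac13\ge\varphi(jm)^2=\mathbb E\cos(2\pi j\xi)\ge\tfrac45p-(1-p),$$
and $p<3/4$.

Different pairs are independent. By Chernoff's bound, with probability at least $1-e^{-n/128}$, at least $n/32$ pairs have $\operatorname{dist}(\xi,\mathbb Z)>10\theta$. Each such pair contributes more than $200\theta^2$ to $|x|^2$. Then $|x|^2>2n\theta^2\ge2k$ for every $z$. A union bound over the $e^{o(n)}$ choices of $m$ completes the proof. ∎

Lemmas 4.1, 5.1 and 5.3 together give the following statement.

**Proposition 5.4 (Empty ellipsoid).** *With probability $1-o(1)$, the form $Q$ exists, equals $k$ on $S$, and exceeds $k$ on $\mathcal L\setminus S$.*

## 6. Exclusion of directions with few levels

Put
$$K=\lfloor10^{-4}k\sqrt t\rfloor,\qquad\text{so that}\qquad k\le K\le\sqrt{kn}\le n.$$
Call a nonzero element of $\mathbb F_q^n$ *exceptional* if it is the reduction of a vector $v\in\mathbb Z^n$ satisfying
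$$|\langle v,S_0\rangle|\le K\qquad\text{or}\qquad|v|\le(K/k)\sqrt n.\tag{9}$$
The first condition bounds the number of values of $v$ on $S_0$. The second is included to control the real count. Define
$$(r_1,r_2)=\begin{cases}(\ell+K,\ K),&h=1,\\(\ell+3t\log n,\ \sqrt{2K}+1),&h=2.\end{cases}$$
Then
$$r_1+r_2\le\frac D{\log t},\qquad\text{and hence}\qquad q^{r_1+r_2}\le e^{n/2}\le2^n.\tag{10}$$
Indeed, for $h=1$ we have $r_1+r_2\le3n^{2/3}$ and $D\ge n^{13/18}/2$. For $h=2$ we have $t<n^{2/3}$, so
$$r_1+r_2\le3\sqrt n+3t\log n\le3D\bigl(t^{-1/3}+n^{-1/18}\log n\bigr).$$
Both estimates give the first inequality in (10). The second follows from (3).

**Lemma 6.1 (Exceptional residues).** *There are at most $(35K/k)^nq^{r_1}$ exceptional elements.*

*Proof.* Comparison with the volume of a ball of radius $\frac32(K/k)\sqrt n$ shows that at most $(7K/k)^n$ vectors satisfy the second condition in (9). It remains to show that the first condition gives at most $(28K/k)^nq^{r_1}$ residues. The leftover coordinates contribute a factor $q^\ell$.

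*Case $h=1$.* List the set $T=\langle v,S_0\rangle$ in increasing order, pad the list to length $K$, and record it modulo $q$. There are at most $q^K$ possible records. If a block of $v$ has entries $v_1,\dots,v_k$, then
$$\sigma_j=\sum_{i\le j}|v_i|-\sum_{i>j}|v_i|\qquad(0\le j\le k)$$
is a nondecreasing sequence in $T$. It satisfies $\sigma_0=-\sigma_k$ and $2|v_j|=\sigma_j-\sigma_{j-1}$. The block is therefore determined modulo $q$ by its signs and by the positions of $\sigma_1,\dots,\sigma_k$ in the list. This leaves at most
$$2^k\binom{K+k-1}k\le(4eK/k)^k$$
possibilities for each block, as required.

*Case $h=2$.* Each block of $v$ has at most $K$ subset sums modulo $q$. We count sequences $v_1,\dots,v_k\in\mathbb F_q$ with this property.

For a nonempty $X\subset\mathbb F_q$ with $|X|\le K$, put
$$d_X(a)=|(X+a)\setminus X|,\qquad Z_j=\{a:d_X(a)\le j\}.$$
The function $d_X$ is subadditive, and $Z_0=\{0\}$. Since $\sum_a|X\cap(X+a)|=|X|^2$, we have $|Z_j|\le2|X|$ whenever $j\le|X|/2$.

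For $1\le j\le|X|/2$, let $b=\lfloor|X|/(2j)\rfloor\ge|X|/(4j)$. The $b$-fold sumset of $Z_j$ lies in $Z_{bj}$. As $2|X|<q$, the Cauchy–Davenport theorem gives $b(|Z_j|-1)\le2|X|$. Thus $|Z_j|\le8j+1$.

Put $\varepsilon=k/K\le1$. Give $a$ the weight $e^{-\varepsilon d_X(a)}$ if $d_X(a)\le|X|/2$, and the weight $1/q$ otherwise. The total weight of $\mathbb F_q$ is at most
$$1+8\sum_{j\ge1}e^{-\varepsilon j}+1\le10/\varepsilon.$$
Let $X_j$ be the set of subset sums of $v_1,\dots,v_j$, with $X_0=\{0\}$. Give a sequence the product of the weights of its entries, where $v_j$ is weighted with respect to $X_{j-1}$. The sequences being counted have total weight at most $(10K/k)^k$.

In each such sequence, the increments $d_{X_{j-1}}(v_j)=|X_j|-|X_{j-1}|$ sum to less than $K$. An entry with $d_{X_{j-1}}(v_j)>|X_{j-1}|/2$ enlarges the set by a factor greater than $3/2$, so there are at most $3\log n$ such entries. Every sequence therefore has weight at least $e^{-k}q^{-3\log n}$. The number of sequences is at most $(10eK/k)^kq^{3\log n}$. Multiplying over the $t$ blocks proves the lemma. ∎

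For $v\in\mathbb F_q^n$ define
$$T(v)=\Bigl\{\sum_{i\in I}\langle v,a_i\rangle:\ |I|=h\Bigr\}\subseteq\mathbb F_q.$$

**Lemma 6.2 (Separation by the generators).** *With probability $1-o(1)$, every exceptional $v$ satisfies $|T(v)|>K$.*

*Proof.* Fix $v\ne0$. The elements $\alpha_i=\langle v,a_i\rangle$ are independent, and each takes any given value with probability at most $1/P$. Suppose that $|T(v)|\le K$. We claim that there is an index set $I$, with $|I|\le r_2$, such that
$$\alpha_l\in X+X-X\quad(l\notin I),\qquad X=\{\alpha_i:i\in I\}.\tag{11}$$
For $h=1$, let $I$ contain one index for each distinct value.

For $h=2$, take $I$ maximal subject to two conditions: the $\alpha_i$ with $i\in I$ are distinct, and so are their sums over two-element subsets of $I$. Then $\binom{|I|}2\le K$, so $|I|\le r_2$. For $l\notin I$, maximality gives either $\alpha_l\in X$ or $\alpha_l+\alpha_i=\alpha_j+\alpha_{j'}$ with $i,j,j'\in I$. Both alternatives imply (11).

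Once $I$ and the values indexed by $I$ are fixed, each remaining $\alpha_l$ must fall in a set of size at most $D^3<P$. Since $P\ge q/\sqrt n$ and $D\log n=o(n)$,
$$\mathbb P(|T(v)|\le K)\le2^D(D^3/P)^{D-r_2}\le e^{o(n)}q^{r_2-D}.$$
By Lemma 6.1, (3) and (10), the probability that this happens for some exceptional $v$ is at most
$$e^{o(n)}\Bigl(\frac{35K}k\Bigr)^n2^n\Bigl(\frac{120}{\sqrt t}\Bigr)^n\le e^{o(n)}(0.84)^n=o(1).$$
This proves the lemma. ∎

**Proposition 6.3 (Both counts in one instance).** *For all large $n$ and every admissible $(k,t)$, there is a rational ellipsoid and a rational affine lattice such that the ellipsoid contains at most $n(2^{k-1}+1)$ lattice points, all on its boundary, and*
$$L_Z\ge\frac{\sqrt{kn}}{2\cdot10^4},\qquad L_R\ge cn.$$

*Proof.* Choose $A$ satisfying the conclusions of Lemma 4.1, Proposition 5.4 and Lemma 6.2, and put $\mathcal C=\{Q\le k\}$. Then $\mathcal C\cap\mathcal L=S$ lies on the boundary, and (5) bounds its size.

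Let $0\ne w\in\Lambda^*$. Since $2\mathbb Z^n\subseteq\Lambda$, the vector $2w$ is integral. Let $v$ be a primitive vector of $\mathbb Z^n$ parallel to $w$. If $v$ takes at most $K$ values on $S_0$, then its reduction modulo $q$ is exceptional. For $|I|=h$,
$$q\Bigl\langle v,\sum_{i\in I}u_i\Bigr\rangle=2\sum_{i\in I}\langle v,a_i\rangle+\langle v,s\rangle.$$
By Lemma 6.2, these integers have more than $K$ residues modulo $q$. Thus $w$ takes more than $K$ values on $S_0$ or on $S_1$, and
$$L_Z\ge K+1>10^{-4}k\sqrt t\ge\frac{\sqrt{kn}}{2\cdot10^4}.$$

For the real count, let $w$ be primitive in $\Lambda^*$ and take $v=2w$. Since $u_i-u_j\in\Lambda$, the integers $\langle v,a_i\rangle$ are all congruent modulo $q$. Hence $|T(v)|=1$, and the reduction of $v$ is not exceptional. Either $v\equiv0\pmod q$, in which case $|v|\ge q$, or $v$ violates the second condition in (9). In both cases $|v|>(K/k)\sqrt n$.

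By (6), $\mathcal C$ contains $0.9\sqrt k\,\mathbb B$. The interval $\langle w,\mathcal C\rangle$ therefore has length at least $0.9K\sqrt{n/k}\ge n/(3\cdot10^4)$. It contains at least $cn$ points of the coset $\langle w,\mathcal L\rangle$ of $\mathbb Z$. ∎

## 7. Square-root bound and attainment

**Theorem 7.1 (Integer and real counts in an optimal direction).** *There are absolute constants $c,C>0$ such that, whenever $3n\le N\le2^n$,*
$$\boxed{\,c\sqrt{n\log(N/n)}\le L_Z^*(n,N)\le C\sqrt{n\log(N/n)}\,}$$
*and*
$$cn\le L_R^*(n,N)\le9n+1.$$
*Both lower bounds are attained by a single rational instance in which the slab contains the ellipsoid and the ellipsoid has no interior lattice point.*

*Proof.* Normalize an instance as in (1). Since $N<3^n$, one of the $3^n$ cosets of $3\Lambda$ in $\mathcal L$ misses $\mathcal C$, and hence misses $\mathbb B$. It follows that $\mu(\Lambda)\ge1/3$.

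Apply Proposition 3.3 to the points $x/3$ with $x\in\mathcal C\cap\mathcal L$. The resulting functional maps $\mathcal C\cap\mathcal L$ into a coset of $\mathbb Z$ and into an interval of length $C\sqrt{n\log(N/n)}$. This bounds $L_Z$.

Banaszczyk's transference theorem [1, Theorem 2.2] provides a nonzero $w\in\Lambda^*$ with $|w|\,\mu(\Lambda)\le n/2$. Then $\langle w,3\mathbb B\rangle$ has length at most $9n$, which bounds $L_R$.

For the lower bounds, first let $n$ be large. Set
$$k'=\max\Bigl\{2,\ \min\bigl\{\lfloor\tfrac12\log_2(N/n)\rfloor,\ \lfloor n/t_0\rfloor\bigr\}\Bigr\},\qquad t=\lfloor n/k'\rfloor,\qquad k=\lfloor n/t\rfloor.$$
Then $t\ge t_0$ and $k'\le k\le2k'$. The remainder $\ell=n-tk$ is smaller than both $t$ and $k'$, so $\ell\le\sqrt n$ and the pair is admissible.

If $k'=2$, then $k=2$ and $n(2^{k-1}+1)=3n\le N$. If $k'>2$, then $n(2^{k-1}+1)\le n4^{k'}\le N$. Moreover, $N\le2^n$ implies $k\ge\log_2(N/n)/(2t_0)$. Proposition 6.3 now gives the required instance.

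For the finitely many remaining dimensions, take the unit ball and the integer points with odd coordinate sum. There are $2n$ feasible points, all on the boundary, and it suffices to decrease $c$. ∎

A *Delaunay polytope* is a full-dimensional polytope spanned by all the lattice points of an ellipsoid that has no interior lattice point.

**Corollary 7.2 (Delaunay polytopes).** *Let $3n\le N\le2^n$. Among $n$-dimensional Delaunay polytopes with at most $N$ vertices, the largest layer number and the largest lattice width both have order $\sqrt{n\log(N/n)}$. With no restriction on the number of vertices, both have order $n$. Every Delaunay simplex has lattice width $O(\sqrt n)$.*

*Proof.* The layer number is at most the lattice width plus one. The attaining sets in Theorem 7.1 affinely span $\mathbb R^n$, so they give both lower bounds.

If the circumscribed ellipsoid is $\mathbb B$, then $\mu(\Lambda)\ge1$. Proposition 3.3, applied to the vertices, gives the upper bounds, including the one for simplices. Finally, two vertices cannot be congruent modulo $2\Lambda$, since their midpoint would be an interior lattice point. Hence there are at most $2^n$ vertices, and the unrestricted case is $N=2^n$. ∎

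**Remark 7.3 (Three different counts).** In dimension $n\ge3$, the direction selected by reduction can have order $2^{n/2}$ occupied levels [14]. When $N\le2^n$, an optimal direction has at most order $n$ real levels, and at most order $\sqrt{n\log(N/n)}$ occupied ones for $N\ge3n$. For $N=3n$, the ellipsoid of Theorem 7.1 has $L_R\asymp n$ and $L_Z\asymp\sqrt n$.

## 8. Relation to prior work and limitations

The bodies, the factor-three rounding, and the comparison of integer and real levels come from Liu [13, 14]. The counting invariants are those of [8, 9]. Deza and Onn bounded the layer number of a lattice-free polytope by $O(n^2)$. The linear flatness theorem of Wang and Xue [17] improves this to $O(n)$, and Corollary 7.2 shows that this order is reached already by Delaunay polytopes.

Kantor [12] obtained empty simplices of linear lattice width by counting superlattices of prime index. That idea also underlies Section 4. His examples do not bound the occupied count from below, because the vertices of any simplex lie on two parallel hyperplanes. Corollary 7.2 also shows that, in large dimension, they cannot be Delaunay simplices.

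Dutour Sikirić and Rybnikov [10] found perfect Delaunay polytopes of lattice width $4$, the largest width of a Delaunay polytope that we have found in the literature. They record a conjecture that Delaunay polytopes cannot have large width, and state the opposite expectation. Corollary 7.2 decides the matter in their favour, and does so for the smaller invariant.

The principal new result is the construction in Sections 4–6. The upper bound uses established ideas. Banaszczyk's Gaussian method [1, 2] gives Proposition 3.3 with $\log N$ in place of $\log(2+N/n)$. Multiscale bounds on the covering radius appear in work of Dadush and Regev [7] and Dadush [6]. Lemma 3.2 is the entropy form of the partial-colouring method of Beck and Spencer [3, 15]. Proposition 3.3 can alternatively be derived from the much deeper covering-radius estimate [17, Theorem 1.2], together with Minkowski's theorem and volume bounds of Carl–Pajor type [5]. The use of almost invariant translates in Lemma 6.1 goes back to Erdős and Heilbronn [11].

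The constants have not been optimized, and the attaining instances are obtained by a probabilistic argument. No polynomial-time method for finding an optimal functional is claimed. The sharp order is established only for $3n\le N\le2^n$.
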